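\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ssh}{\mathsf{speedup}_{\mathrm{sh}}}
\newcommand{\Spr}{\mathsf{speedup}_{\mathrm{pr}}}
\newcommand{\San}{\mathsf{speedup}_{\mathrm{an}}}

\title{Crash-Tolerant Parallel Exhaustive Search\\ without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ searchers looks for a treasure in an infinite ordered list of boxes. The searchers never communicate, and an oblivious adversary may crash $f$ of them, leaving $k=n-f$. Fraigniaud, Korman and Rodeh proved that if the searchers are identical and independent, then the best speed-up over a single searcher is $(k+1)^2/4k$. We remove both restrictions. When the searchers have identifiers and shared random coins, the best speed-up is, for all $0\le f<n$, exactly
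\[
n\binom{n}{k}\Bigg/\Bigg(\sum_{j=1}^{f+1}\sqrt{\binom{n-j}{k-1}}\Bigg)^{2}.
\]
This is strictly larger than $(k+1)^2/4k$ for every $k\ge2$, and the earlier theorem is recovered in the limit $f\to\infty$. For large $k$, the loss of a factor four becomes a loss of a factor $(1+\sqrt{f/n})^2$. We also show that their impossibility result extends, up to a small error, to independent searchers running different programs. With identifiers and only private coins, the best speed-up is $k/4+\Theta(\log(2n/f))$ whenever $f\ge\ln n$. For large $k$, it exceeds $k/4$ by a constant factor only when the number of crashes is bounded.
\end{abstract}

\section{Introduction}

Volunteer computing platforms run exhaustive searches on many machines, any of which may disappear without notice. Dividing the candidates evenly among the machines is fast, but a single failure can leave the solution unexamined forever. Detecting failures and reassigning work requires communication. It is therefore natural to ask how fast a search can be if it must tolerate failures with no communication at all.

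Fraigniaud, Korman and Rodeh~\cite{FKR16} studied this through the \emph{treasure-hunt} problem. Boxes are numbered $1,2,\dots$, one of them holds a treasure, and each searcher opens one box per step. A lone searcher reaches box $x$ in $x$ steps, so a team has \emph{speed-up} $s$ if it needs about $x/s$ expected steps for large $x$. They considered \emph{non-coordinating} algorithms, in which every searcher runs the same program with its own coins. Their main theorem says that the best speed-up of $k$ such searchers is
\[
\frac{(k+1)^2}{4k}.
\]
Thus $n$ searchers, of which $f$ may crash, can guarantee this speed-up with $k=n-f$. This is about a quarter of what the survivors could achieve if they knew in advance who they were.

The theorem is tight for non-coordinating algorithms. However, that class forbids more than communication. Before the search begins, a server could give each machine a serial number, a common random seed, or both, and then never be contacted again. The lower bound of~\cite{FKR16} does not address such algorithms. Is the factor four the cost of tolerating crashes in silence, or only the cost of being identical and independent? And what is the best speed-up among all algorithms that do not communicate?

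\subsection{Our results}

Throughout, the adversary does not see the coins, and the searchers know $n$ and $f$ and agree on the numbering of the boxes. Put $k=n-f$ and
\begin{equation}\label{eq:p}
p_j=\binom{n-j}{k-1}\Big/\binom nk\quad(1\le j\le n),\qquad Z=\sum_{j=1}^n\sqrt{p_j}.
\end{equation}
Here $p_j$ is the probability that $j$ is the least element of a uniform $k$-subset of $[n]=\{1,\dots,n\}$. It vanishes for $j>f+1$.

\paragraph{Identifiers and shared coins.}
We prove that the best speed-up among all algorithms without communication is exactly $n/Z^2$ (Theorems~\ref{thm:alg} and~\ref{thm:opt}). It is attained by the following algorithm, in which subscripts are reduced modulo $n$ into $[n]$. A box with an infinite key is never opened.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Let $\pi$ be a uniformly random permutation of $[n]$, the same for all searchers.
\State Give box $x$ the key $x/\sqrt{p_{\pi(i)+x}}$, and open the boxes in increasing order of keys.
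\end{algorithmic}
\caption{Search tolerating $f$ crashes: program of searcher $i$}
\label{alg}
\end{algorithm}

For every $k\ge2$ and every $f$, this speed-up is strictly larger than $(k+1)^2/4k$. It is always at least $k/(1+\sqrt{f/n})^2$, and this estimate is asymptotically exact as $k\to\infty$. For example, three searchers tolerating one crash achieve $9(3-2\sqrt2)\approx1.54$ instead of $9/8$. A hundred searchers tolerating ten crashes achieve more than $51$ instead of about $23$.

Letting $f\to\infty$ with $k$ fixed gives a short proof of the theorem of~\cite{FKR16}. It also shows that shared coins without identifiers gain nothing (Corollary~\ref{cor:anon}).

\paragraph{Identifiers and private coins.}
The remaining case, of independent searchers running different programs, is the hardest. Write $\Spr(n,f)$ for its best speed-up. We prove (Theorems~\ref{thm:prlow} and~\ref{thm:prup}) that there are absolute constants $c,C>0$ such that, for all $1\le f<n$,
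\[
c\Big(\ln\frac{2n}f+\frac{ne^{-f}}{f^2}\Big)\;\le\;\Spr(n,f)-\frac k4\;\le\;C\Big(\ln\frac{2n}f+ne^{-f}\Big).
\]
In particular, as $k\to\infty$, the speed-up is $(1+o(1))k/4$ if and only if $f\to\infty$. For $f\ge\ln n$ we obtain the order of the second term:
\[
\Spr(n,f)=\frac k4+\Theta\Big(\ln\frac{2n}f\Big).
\]
If $\ln n\le f\le n^{o(1)}$, the same theorems give its constant: the second term is $(\frac14+o(1))\ln n$. When a constant fraction of the team may crash, the algorithm of~\cite{FKR16} is within an \emph{additive} constant of the best speed-up with identifiers and private coins.

The contrast between the two kinds of coins is largest when $f\to\infty$ and $f=o(n)$. Searchers with identifiers then achieve $(1-o(1))n$ with shared coins, and only $(\frac14+o(1))n$ with private ones.

All of these results start from one reduction. By looking at the reciprocals of the visit times, we replace an algorithm on infinitely many boxes by a single random vector in $\mathbb{R}^n$. With shared coins, the resulting problem is solved by the Cauchy--Schwarz inequality. With private coins, we need an inequality for the maximum of independent random variables, together with an estimate of its slack.

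\subsection{Related work}

The closest work is~\cite{FKR16}, from which we take the problem, the measure of speed-up and the oblivious crash model. Its lower bound averages over boxes with weights close to $1/x$, and the harmonic sum in Section~\ref{sec:red} is a version of that idea. The comparison function $\Lambda^*$ in Appendix~\ref{app:max} describes the behavior of their algorithm for large $k$. Their algorithm also tolerates small disagreements about the numbering of the boxes. We make no such claim for ours.

Korman and Rodeh~\cite{KR17} (see also~\cite{FKR19}) showed that this algorithm has expected time at most $10+4kx/(k+1)^2$ for every $x$. They also found the optimal non-coordinating algorithm when the treasure has a known distribution; the uniform distribution is studied in~\cite{KR16}. These optimality results concern identical independent searchers. A footnote in~\cite{KR17} asks for efficient robust algorithms that may coordinate, and we answer this for an adversarial treasure when coordination ends before the search starts. Games between selfish searchers are studied in~\cite{KR19}.

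Dobrev, Kr\'alovi\v{c} and Pardubsk\'a~\cite{DKP} consider deterministic faulty searchers that can tell whether a box was opened before, which is an indirect form of communication. Malewicz, Russell and Shvartsman~\cite{MRS} schedule tasks on disconnected processors, with the different aim of limiting duplicated work. Finally, allocating a resource in proportion to the square root of a probability is a familiar principle; see, for instance, Cohen and Shenker~\cite{CS}. Algorithm~\ref{alg} applies it to the rank of the first surviving visitor of a box.

\subsection{Terminology}

A searcher learns nothing until the treasure is found. An \emph{algorithm} is therefore a probability distribution on $n$-tuples of infinite sequences of boxes. We consider three models.
\begin{itemize}
\item \emph{Shared} (identifiers and shared coins): any distribution is allowed.
\item \emph{Private} (identifiers and private coins): the sequences are independent.
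\item \emph{Anonymous} (no identifiers): given a shared random string, the sequences are independent and identically distributed.
\end{itemize}
Non-coordinating algorithms belong to all three.

Let $T_i(x)\in\{1,2,\dots,\infty\}$ be the first time at which searcher $i$ opens box $x$. The adversary chooses the box and the crashes knowing the algorithm but not the coins. It does best by crashing exactly $f$ searchers at the start. Accordingly, the speed-up of an algorithm is
\[
\liminf_{x\to\infty}\ \min_{S\subseteq[n],\,|S|=k}\ \frac{x}{\E\,\min_{i\in S}T_i(x)}.
\]
Its suprema in the three models are denoted $\Ssh(n,f)$, $\Spr(n,f)$ and $\San(n,f)$. We use $1/0=\infty$, $1/\infty=0$ and $\ln^+y=\max(0,\ln y)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

\section{From Algorithms to Random Vectors}\label{sec:red}

For a nonnegative random vector $X=(X_1,\dots,X_n)$, define its \emph{load} and \emph{delay} by
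\[
A(X)=\sum_{i=1}^n\E X_i,\qquad \tau(X)=\max_{|S|=k}\E\,\frac1{\max_{i\in S}X_i}.
\]
If both are finite, we call $X$ a \emph{profile}, and its \emph{value} is $n/(A(X)\tau(X))$. The value does not change when $X$ is scaled, and it is at most $n$ by Jensen's inequality.

\begin{theorem}\label{thm:red}
The best speed-up equals the supremum of the value over all profiles in the shared model, over profiles with independent coordinates in the private model, and over profiles that are mixtures of i.i.d.\ vectors in the anonymous model.
\end{theorem}

\begin{proof}
Let $V$ be the relevant supremum. Suppose an algorithm has speed-up larger than $s>0$. For all $x$ beyond some $x_0$, the vector $X(x)=(1/T_i(x))_{i\in[n]}$ is a profile of the permitted kind, with delay at most $x/s$. Its load is therefore at least $ns/(Vx)$. A searcher opens different boxes at different times, so $\sum_{x\le M}1/T_i(x)\le1+\ln M$ for every $M$. Hence
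\[
\sum_{x_0<x\le M}\frac{ns}{Vx}\le n(1+\ln M).
\]
Letting $M\to\infty$ gives $s\le V$.

Conversely, take a profile $X$ with load $A$ and delay $\tau$. Draw an independent copy $X^{(x)}$ for every box $x$. Searcher $i$ gives box $x$ the key $x/X^{(x)}_{i+x}$, with the subscript modulo $n$. It opens the boxes of finite key in increasing order of keys, breaking ties by index. This algorithm belongs to the required model. For a given searcher, the expected number of boxes with key at most $t$ is
\begin{equation}\label{eq:count}
\sum_{j=1}^n\E\,\#\{x\le tX_j:\ x\equiv j-i \pmod n\}\le\frac{tA}n+n.
\end{equation}
In particular, the order is almost surely well defined.

Fix $x$ and $S$, and condition on $X^{(x)}$. Let $t$ be the least key given to $x$ by a member of $S$. The keys of the other boxes are independent of $X^{(x)}$. By~\eqref{eq:count}, that member opens $x$ by expected time $tA/n+n+1$. Since $\E t\le\tau x$, the speed-up is at least $n/(A\tau)$.
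\end{proof}

We record three observations. The first two hold in the shared and private models.
\begin{itemize}
\item[(O1)] For fixed $k$, the best speed-up is non-increasing in $f$. Indeed, the adversary can always crash the additional searchers.
\item[(O2)] For fixed $f$, the best speed-up divided by $n$ is non-decreasing in $n$. Indeed, appending zero coordinates to a profile increases neither its load nor its delay.
\item[(O3)] Let $X_i=U_i^{(k-1)/2}$, with $U_i$ independent and uniform on $[0,1]$. Then $A=2n/(k+1)$ and $\tau=\int_0^1ku^{(k-1)/2}du=2k/(k+1)$. This profile is permitted in all three models and has value $(k+1)^2/4k$.
\end{itemize}

\section{The Speed-Up of Algorithm~\ref{alg} is at least $n/Z^2$}

\begin{theorem}\label{thm:alg}
Let $0\le f<n$. For every box $x$ and every oblivious choice of at most $f$ crashes, Algorithm~\ref{alg} opens $x$ in expected time at most $Z^2x/n+n$.
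\end{theorem}

\begin{proof}
Counting separately in each residue class, a searcher has at most $\sum_j(t\sqrt{p_j}/n+1)=tZ/n+n$ boxes of key at most $t$. Fix $x$ and a set $S$ of $k$ survivors. The set $\{\pi(i)+x:i\in S\}$ is a uniform $k$-subset of $[n]$, so its least element is $j$ with probability $p_j$. In that event some survivor gives $x$ the key $x/\sqrt{p_j}$. The expected time is thus at most
\[
\sum_{j=1}^{f+1}p_j\Big(\frac{xZ}{n\sqrt{p_j}}+n\Big)=\frac{Z^2x}n+n.\qedhere
\]
\end{proof}

\section{The Best Possible Speed-Up is Precisely $n/Z^2$}

\begin{theorem}\label{thm:opt}
For all $0\le f<n$, we have $\Ssh(n,f)=n/Z^2$.
\end{theorem}

\begin{proof}
Take any profile, and sort its coordinates as $X_{(1)}\ge\dots\ge X_{(n)}$. The maximum over $S$ in the delay is at least the average over $S$, so $\tau\ge\E\sum_{j\le f+1}p_j/X_{(j)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
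A\tau\ge\Big(\E\sum_{j\le f+1}X_{(j)}\Big)\Big(\E\sum_{j\le f+1}\frac{p_j}{X_{(j)}}\Big)\ge Z^2.
\end{equation}
Theorems~\ref{thm:red} and~\ref{thm:alg} complete the proof.
\end{proof}

We next compare this value with that of non-coordinating algorithms.

\begin{corollary}\label{cor:anon}
Fix $k$. As $f\to\infty$, $\Ssh(k+f,f)$ tends to $(k+1)^2/4k$. If $k\ge2$, it is strictly larger than this limit for every $f$. Moreover, $\San(k+f,f)=(k+1)^2/4k$ for every $f$.
\end{corollary}

\begin{proof}
As $n\to\infty$, we have $np_j=k(1-j/n)^{k-1}+o(1)$ uniformly in $j$. Hence
\[
\frac Z{\sqrt n}=\frac1n\sum_j\sqrt{np_j}\longrightarrow\int_0^1\sqrt{ku^{k-1}}\,du=\frac{2\sqrt k}{k+1},
\]
which gives the limit. Equality in~\eqref{eq:cs} forces $X_{(1)}$ to be almost surely constant. For $k\ge2$ the profile of (O3) does not have this property, so its value is strictly below $n/Z^2$.

An anonymous algorithm can be run by any number of searchers without changing the joint behavior of any $k$ of them. Its speed-up is therefore at most the limit, which (O3) attains.
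\end{proof}

\begin{corollary}
For all $0\le f<n$, we have $\Ssh(n,f)\ge k/(1+\sqrt{f/n})^2$. The ratio of the two sides tends to $1$ as $k\to\infty$, uniformly in $f$.
\end{corollary}

\begin{proof}
The case $f=0$ is immediate, so let $\phi=f/n>0$. We have $\sum_{l>j}p_l\le\phi^j$, so the distribution $(p_j)$ is stochastically dominated by the geometric distribution $((1-\phi)\phi^{j-1})_{j\ge1}$. Therefore
\[
Z^2\le\Big(\sum_{j}\phi^{(j-1)/2}\Big)\Big(\sum_jp_j\phi^{-(j-1)/2}\Big)\le\frac{1-\phi}{(1-\sqrt\phi)^2}=\frac nk(1+\sqrt\phi)^2.
\]

For the second statement, it suffices to consider sequences with $k\to\infty$ and $f/n\to\phi_0$. If $\phi_0<1$, then $p_j\to(1-\phi_0)\phi_0^{j-1}$ for each $j$. Fatou's lemma gives the matching bound $\liminf Z^2\ge(1-\phi_0)/(1-\sqrt{\phi_0})^2$. If $\phi_0=1$, use (O1) to replace $f$ by $Mk$ for a fixed integer $M$, and apply the previous case. Letting $M\to\infty$ gives $\limsup\Ssh(n,f)/k\le1/4$.
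\end{proof}

\section{With Private Coins, the Speed-Up is at least $k/4+\Omega(\ln(2n/f))$}

\begin{theorem}\label{thm:prlow}
For all $1\le f<n$, the quantity $4\,\Spr(n,f)-k$ is at least each of
\[
\text{\rm(a)}\ \ c\ln\frac{2n}f,\qquad\text{\rm(b)}\ \ \ln\frac n{f^2}-C,\qquad\text{\rm(c)}\ \ c\,\frac{ne^{-f}}{f^2}.
\]
\end{theorem}

The idea is to let some coordinates of the profile specialize in short ranges of values. This saves load. The difficulty is to ensure that the adversary gains little or nothing by crashing the specialists.

\begin{proof}
By (O3), we always have
\begin{equation}\label{eq:two}
4\,\Spr(n,f)-k\ge2.
\end{equation}

\paragraph{A family of profiles.}
Given bounded step functions $\rho_i\ge0$ on $(0,1]$, let $X_i\in[0,1]$ be independent, with
\[
\Pr[X_i\le y]=\exp\Big(-\int_y^1\rho_i(z)\frac{dz}z\Big)\qquad(0<y\le1).
\]
Then $\E X_i=\int_0^1\rho_i(z)\Pr[X_i\le z]\,dz$. Also, since $\E[1/Y]=\int_0^\infty\Pr[Y\le y]\,y^{-2}dy$ for any $Y\ge0$,
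\begin{equation}\label{eq:delay}
\E\frac1{\max_{i\in S}X_i}=1+\int_0^1\exp\Big(\int_y^1\Big(2-\sum_{i\in S}\rho_i(z)\Big)\frac{dz}z\Big)dy.
\end{equation}

Choose $\beta\in(0,2]$ and a set $J\subseteq[k]$ of size $r\le k/2$. Write $I_j=((j-1)/k,\,j/k]$. For each $j\in J$, one coordinate is a \emph{specialist}, with $\rho=\beta\one_{I_j}$. Each of the other $n-r$ coordinates has $\rho=g/(k-r)$, where $g=2-\beta\sum_{j\in J}\one_{I_j}$.

Specialist $j$ has mean $\frac\beta k\int_0^1(1-v/j)^\beta dv$. Every other coordinate has mean at most $(2-\beta r/k)/(k-r)$. Adding up,
\begin{equation}\label{eq:load}
A\le2+f\,\frac{2-\beta r/k}{k-r}-\frac\beta k\sum_{j\in J}\Big(1-\int_0^1(1-v/j)^\beta dv\Big).
\end{equation}

Suppose that a $k$-set $S$ omits $u\le f$ specialists. It then contains $k-r+u$ of the other coordinates. Let $B$ be the union of the intervals of the omitted specialists, and let $\delta=|B|=u/k$. We have $2-\sum_{i\in S}\rho_i=\beta\one_B-ug/(k-r)$. Put
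\[
G(y)=\exp\Big(\beta\int_y^1\one_B(z)\frac{dz}z\Big)\ge1,\qquad Q(y)=\frac u{k-r}\int_y^1g(z)\frac{dz}z\ge0.
\]
The outer integrand in~\eqref{eq:delay} is $Ge^{-Q}\le(G-1)+e^{-Q}$. Moreover, $G(y)-1=\beta\int_y^1\one_B(z)G(z)\,dz/z$. Exchanging integrals gives
\begin{equation}\label{eq:crash}
\E\frac1{\max_{i\in S}X_i}\le1+\beta\int_BG+\int_0^1e^{-Q}.
\end{equation}
Finally, for $z\in B$ let $v=|B\cap(0,z]|$. The part of $B$ above $z$ has measure $\delta-v$, and $v\le z$. Hence
\begin{equation}\label{eq:G}
G(z)\le\Big(1+\frac{\delta-v}z\Big)^\beta\le\Big(\frac\delta v\Big)^\beta.
\end{equation}

\paragraph{Part (a).}
By~\eqref{eq:two} we may assume $f\le k$. Take $\beta=1/2$, $r=\lfloor k/(3f)\rfloor$ and $J=[r]$, so that $\delta\le1/3$. By~\eqref{eq:G},
\[
\beta\int_BG\le\frac12\int_0^\delta\sqrt{\delta/v}\,dv=\delta.
\]
Since $Q(y)\ge\frac32\delta\ln(1/y)$, we also have $\int_0^1e^{-Q}\le1/(1+3\delta/2)\le1-\delta$. Thus $\tau\le2$ by~\eqref{eq:crash}.

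Let $H_r=\sum_{j\le r}1/j$. Using $\sqrt{1-v/j}\le1-v/(2j)$ in~\eqref{eq:load},
\[
A\le\frac{2n}k+\frac{2fr}{k(k-r)}-\frac{H_r}{8k}\le\frac2k\Big(n+\frac12-\frac{H_r}{16}\Big).
\]
As $1/(1-\xi)\ge1+\xi$ for $\xi<1$, and $1/2\le k/n\le1$, we get
\[
\frac{4n}{A\tau}\ge k+\frac{H_r}{32}-\frac12.
\]
Now $H_r\ge\ln(r+1)\ge\ln(n/(6f))$. Averaging this bound with~\eqref{eq:two} proves (a) with $c=1/64$.

\paragraph{Part (b).}
By~\eqref{eq:two} we may assume $k\ge4f^2$. Take $\beta=2$ and $J=\{j:f^2<j\le k/2\}$. On $B$ we have $z\ge f^2/k$, so~\eqref{eq:G} gives $G\le(1+1/f)^2\le1+3/f$. Hence $\beta\int_BG\le2\delta+6/k$.

Next, $\int_0^1Q=\frac u{k-r}\int_0^1g=2\delta$, and $Q(y)\le(4f/k)\ln(1/y)$. Therefore
\[
\int_0^1e^{-Q}\le1-2\delta+\frac12\int_0^1Q^2\le1-2\delta+\frac{16f^2}{k^2}\le1-2\delta+\frac4k.
\]
So $\tau\le2+10/k$. By~\eqref{eq:load}, $A\le\frac2k(n-L)$, where
\[
L=\sum_{j\in J}\Big(\frac1j-\frac1{3j^2}\Big)=\ln\frac n{f^2}+O(1).
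\]
Consequently
\[
\frac{4n}{A\tau}\ge\frac{k\,(1+L/n)}{1+5/k}\ge(k-5)\Big(1+\frac Ln\Big)=k+L-5-\frac{(f+5)L}n.
\]
The last term is bounded, because $f\le\sqrt n$.

\paragraph{Part (c).}
Let $m=\lceil f^2e^{f+C+1}\rceil$, with $C$ the constant from (b). Then $4\,\Spr(m,f)\ge m+1$. If $n\ge m$, (O2) gives $4\,\Spr(n,f)\ge n+n/m$, which implies (c). If $n<m$, then $ne^{-f}/f^2$ is bounded and~\eqref{eq:two} suffices.
\end{proof}

\section{With Private Coins and $f\ge\ln n$, This is Best Possible}

\begin{theorem}\label{thm:prup}
For all $1\le f<n$, the quantity $4\,\Spr(n,f)-k$ is at most each of
\[
\text{\rm(a)}\ \ \ln n+15+ne^{14-f},\qquad\text{\rm(b)}\ \ C\Big(\ln\frac{2n}f+ne^{-f}\Big).
\]
\end{theorem}

The proof rests on two inequalities for independent random variables. They are proved in Appendices~\ref{app:max} and~\ref{app:sub}. The first concerns a single set of survivors.

\begin{lemma}\label{lem:max}
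Consider finitely many independent random variables $X_i\ge0$, each of mean at most $1$, whose means sum to $A$. If $b>0$ and $\E[1/\max_iX_i]\le2/b$, then
\[
2b\le A+\ln^+b+14.
\]
\end{lemma}

The second reduces the logarithmic term when the hypothesis holds for every set of survivors.

\begin{lemma}\label{lem:sub}
Let $1\le f\le k$ and $n=k+f$. Let $X_1,\dots,X_n\ge0$ be independent, each of mean at most $1$, with load $A$ and delay at most $2/b$. Then
\[
2b\le\frac knA+C\ln\frac nf.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prup}]
Take a profile with independent coordinates, scaled to have load $n$, and put $b=2/\tau$. Its value is $b/2\le n$. By Theorem~\ref{thm:red}, we need to bound $2b-k$.

Let $\alpha\in[1,n]$ be the average of the $f$ largest means, and remove those $f$ coordinates. The remaining means are at most $\alpha$ and sum to $n-\alpha f$. Apply Lemma~\ref{lem:max} to the remaining $X_i/\alpha$, with $b/\alpha$ in place of $b$. Since $\ln^+(b/\alpha)\le\ln(n/\alpha)+1$, we obtain
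\begin{equation}\label{eq:alpha}
2b\le n+\alpha\Big(\ln\frac n\alpha-f+15\Big).
\end{equation}
The last term is concave in $\alpha$. It is largest at $\alpha^*=ne^{14-f}$, where it equals $\alpha^*$. If $\alpha^*\le1$, we may replace $\alpha$ by $1$ and get $2b\le k+\ln n+15$. Otherwise $f<\ln n+14$, and $2b\le k+f+\alpha^*$. This proves (a).

For (b) we may assume $f\le k$. Indeed, (O1) reduces the case $f>k$ to $f=k$, where the claimed bound is $O(1)$. We may also assume $f\ge5(\ln n+15)$. Otherwise $\ln n+15=O(\ln(2n/f))$, and (a) suffices. Let $h$ be the number of coordinates with mean larger than $2$.

Suppose that $h\ge f/2$. Put $\ell=\lceil f/2\rceil$ and $q=(f-\ell)/(n-\ell)\le1/2$. The $\ell$ largest means have a sum $a\ge2\ell$, and the next $f-\ell$ sum to at least $q(n-a)$. Thus
\[
\alpha f\ge a+q(n-a)=f+(1-q)(a-\ell)\ge\frac54f.
\]
Now~\eqref{eq:alpha} gives $2b\le n-\alpha(f-\ln n-15)\le n-\frac45\alpha f\le k$.

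Suppose instead that $h<f/2$, and remove these $h$ coordinates. There remain $n'=n-h$ coordinates with load at most $n'$, of which $f'=f-h>f/2$ may still be removed. Apply Lemma~\ref{lem:sub} to the remaining $X_i/2$, with $b/2$ in place of $b$. It gives $b\le k/2+C\ln(n'/f')$, and $n'/f'\le2n/f$.
\end{proof}

\section{Future Directions}

With private coins and fixed $f\ge1$, the limit of $\Spr(n,f)/n$ exists by (O2). Our bounds place it between $\frac14+ce^{-f}/f^2$ and $\frac14+Ce^{-f}$, and its exact value is open. In particular, is the deterministic speed-up $n/(f+1)$, obtained by assigning each box to $f+1$ searchers, optimal for $f=1$ and $f=2$? It would also be useful to know how many shared random bits are needed to approach $n/Z^2$, and whether that speed-up can be kept when the searchers disagree slightly about the numbering of the boxes.

\appendix

\section{Maximum Lemma}\label{app:max}

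We prove Lemma~\ref{lem:max}, together with a refinement needed for Lemma~\ref{lem:sub}. Lemma~\ref{lem:max} is trivial for $b<2$, so assume $b\ge2$. For $y>0$ define
\begin{gather*}
u_i(y)=\Pr[X_i>y],\qquad\lambda_i=-\ln(1-u_i),\qquad\Lambda=\sum_i\lambda_i,\\
\Lambda^*(y)=2\ln^+(b/y),\qquad\Delta=\Lambda-\Lambda^*.
\end{gather*}
The functions $u_i$ and $\lambda_i$ are non-increasing. Markov's inequality gives $u_i(y)\le1/y$. Hence, for $y\ge2$, we have $\lambda_i(y)\le\ln2$ and $\lambda_i(y)\le2/y$.

Let $\psi(v)=e^{-v}-1+v\ge0$, and note that $\lambda_i=u_i+\psi(\lambda_i)$. For $z\ge2$, define the finite quantities
\[
\Psi=\int_2^b\psi(\Delta(y))\,dy,\qquad D(z)=\sum_i\int_0^\infty\psi\big(\lambda_i(\max(y,z))\big)\,dy.
\]

\begin{lemma}\label{lem:slack}
Under the hypotheses of Lemma~\ref{lem:max}, if $b\ge2$ then for every $z\ge2$,
\[
2b+\Psi/2\le A+D(z)+2\ln z+12.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:max} and~\ref{lem:slack}]
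By independence, $\Pr[\max_iX_i\le y]=e^{-\Lambda(y)}$. Multiplying the hypothesis by $b^2$ gives
\[
2b\ge\int_2^\infty\frac{b^2}{y^2}e^{-\Lambda(y)}dy\ge\int_2^b\big(1-\Delta+\psi(\Delta)\big)dy+\int_b^\infty\Big(\frac{b^2}{y^2}-\Lambda\Big)dy.
\]
Since $\int_2^b\Lambda^*=2b-4-2\Lambda^*(2)$, this rearranges to
\[
2b+\Psi\le6-2\Delta(2)+\int_0^\infty\Lambda(\max(y,2))\,dy.
\]
As $\int_0^\infty u_i=\E X_i$, it follows that
\begin{equation}\label{eq:star}
2b+\Psi\le A+6-2\Delta(2)+D(2).
\end{equation}

\paragraph{Negative values of $\Delta$.}
Let $W=\sup_{y\ge2}\max(0,-\Delta(y))$. Suppose $\Delta(y)=-w$, with $y\ge2$ and $w>2$. Then $\Lambda^*(y)>2$, so $[y,2y]\subseteq[2,b]$. On this interval $\Delta\le2-w$, because $\Lambda$ is non-increasing. Since $\psi(-v)\ge v^2/2$ for $v\ge0$, we get $\Psi\ge(w-2)^2$. Therefore
\begin{equation}\label{eq:W}
2W\le4+2\sqrt\Psi\le6+\Psi/2.
\end{equation}
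The definition of $W$ also gives
\begin{equation}\label{eq:drop}
\Lambda(2)-\Lambda(y)\le2\ln(y/2)+\Delta(2)+W\qquad(y\ge2).
\end{equation}

\paragraph{Integrating by levels.}
Let $y_i(v)$ be the length of $\{y>0:\lambda_i(y)>v\}$. By Markov's inequality, $(1-e^{-v})\,y_i(v)\le1$. If $F$ is increasing and continuously differentiable on $[0,\infty)$, with $F(0)=0$, then
\begin{equation}\label{eq:layer}
\int_0^\infty F\big(\lambda_i(\max(y,z))\big)dy=\int_0^{\lambda_i(z)}F'(v)\,y_i(v)\,dv.
\end{equation}
For $F=\psi$, the integrand on the right is at most $1$. Hence $D(2)\le D(z)+\Lambda(2)-\Lambda(z)$. With~\eqref{eq:star} and~\eqref{eq:drop}, this gives
\[
2b+\Psi\le A+D(z)+2\ln z+6+2W.
\]
Lemma~\ref{lem:slack} now follows from~\eqref{eq:W}.

\paragraph{The coefficient of the logarithm.}
For Lemma~\ref{lem:max} we bound $D(2)$ more carefully. Since $u_i\ge\lambda_i-\lambda_i^2/2$,
\[
\psi(\lambda_i)\le\frac{\lambda_i^2}2\le\frac{u_i\lambda_i}2+\frac{\lambda_i^3}4.
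\]
The first term contributes to $D(2)$ at most
\[
\frac12\sum_i\lambda_i(2)\,\E X_i\le\frac{\Lambda(2)}2\le\ln b+\frac{\Delta(2)}2.
\]
For the second, note that $1-e^{-v}\ge v/\sqrt2$ when $0\le v\le\ln2$. So for $0<v<\lambda_i(2)$,
\[
v^2y_i(v)\le\frac2{y_i(v)}=2\int_2^\infty\one[\lambda_i(y)\le v]\frac{dy}{y^2}.
\]
By~\eqref{eq:layer} with $F(v)=v^3/4$, and then by~\eqref{eq:drop}, the second term contributes at most
\[
\frac32\int_2^\infty\frac{\Lambda(2)-\Lambda(y)}{y^2}dy\le\frac32+\frac34\big(\Delta(2)+W\big).
\]
Substituting both contributions into~\eqref{eq:star},
\[
2b+\Psi\le A+\ln b+\frac{15}2+\frac34\big(W-\Delta(2)\big)\le A+\ln b+8+2W.
\]
Lemma~\ref{lem:max} follows from~\eqref{eq:W}.
\end{proof}

\section{Subset Lemma}\label{app:sub}

The plan for Lemma~\ref{lem:sub} is as follows. If every $k$-set performs well, then by Lemma~\ref{lem:slack} every $k$-set has $\Lambda$ close to $\Lambda^*$. This forces the functions $\lambda_i$ to be nearly equal, which in turn makes $D(z)$ small.

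\begin{proof}[Proof of Lemma~\ref{lem:sub}]
For a $k$-set $S$, let $A_S$, $\Lambda_S$, $\Delta_S$ and $\Psi_S$ be the quantities of Appendix~\ref{app:max} for the family $(X_i)_{i\in S}$. The average of $A_S$ over all $S$ is $kA/n$. Jensen's inequality gives $b\le2k$.

Put $R=n/f\ge2$ and $z=KR^4$, where the absolute constant $K\ge1$ is fixed at the end. If $b\le2z$, averaging Lemma~\ref{lem:max} over $S$ proves the claim. If $2b\le kA/n$, there is nothing to prove. So assume $b>2z$ and $2b>kA/n$.

Let $D(z)$ be computed for all $n$ variables, and put $M=D(z)+2\ln z+12$. By Lemma~\ref{lem:slack},
\begin{equation}\label{eq:each}
2b+\Psi_S/2\le A_S+M\qquad\text{for every $k$-set }S.
\end{equation}
Averaging gives $2b\le kA/n+M$. It remains to show that $M=O(\ln R)$.

\paragraph{Every set of survivors is close to $\Lambda^*$.}
Fix a $k$-set $S_0$. With probability $1/R$ take $S=S_0$. Otherwise, let $S$ be the complement in $[n]$ of a uniform $f$-subset of $S_0$. Each index is omitted with probability $f/n$, so $\E A_S=kA/n<2b$. Taking expectations in~\eqref{eq:each} shows that
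\begin{equation}\label{eq:Psi}
\Psi_{S_0}\le2RM.
\end{equation}

We turn this into a pointwise bound. Fix a $k$-set $S$ and $y\in[z,b/2]$. Let $w=|\Delta_S(y)|$ and $\sigma=\min(w,1)/4$. The function $\Lambda_S$ is non-increasing, and $\Lambda^*$ changes by at most $2\sigma\le w/2$ when its argument changes by a factor $e^\sigma$. Thus $|\Delta_S|\ge w/2$ on $[ye^{-\sigma},y]$ if $\Delta_S(y)\ge0$, and on $[y,ye^\sigma]$ otherwise. Both intervals lie in $[2,b]$ and have length at least $y\sigma/2$.

Since $\psi(v)\ge c\min(v^2,|v|)$ for all real $v$, it follows that $\Psi_S\ge c\,y\min(w^3,w)$. Combining this with~\eqref{eq:Psi}, and using $M\ge1$ and $y\ge R$, we find an absolute constant $C_1$, independent of $K$, such that
\begin{equation}\label{eq:point}
|\Delta_S(y)|\le\eta(y):=C_1M(R/y)^{1/3}.
\end{equation}

\paragraph{The coordinates are nearly equal.}
Fix $y\in[z,b/2]$ and omit it from the notation. Put $m=\Lambda^*/k$, $v_i=\lambda_i-m$ and $d_i=\max(v_i,0)$. By~\eqref{eq:point}, the sum of the $v_i$ over any $k$-set has absolute value at most $\eta$. By averaging, the bound for the sum over $[n]$ is $(n/k)\eta\le2\eta$. Taking complements, the bound for any $f$-set is $3\eta$. Averaging again, the bound for any set of at least $f$ indices is $3R\eta$.

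As $n\ge2f$, either $\{i:v_i>0\}$ or its complement has at least $f$ elements. In both cases,
\begin{equation}\label{eq:d}
\sum_id_i\le3R\eta+2\eta\le4R\eta.
\end{equation}
We also have $\psi(\lambda_i)\le\lambda_i^2/2\le m^2/2+\lambda_id_i$. Using $\lambda_i\le2/y$ and $n\le2k$, we conclude that
\begin{equation}\label{eq:e}
\sum_i\psi(\lambda_i(y))\le\frac{\Lambda^*(y)^2}k+\frac{8R\,\eta(y)}y\qquad(z\le y\le b/2).
\end{equation}

\paragraph{Bounding $D(z)$.}
By~\eqref{eq:e}, the range $0<y\le b/2$ contributes to $D(z)$ at most
\[
\frac1k\int_0^b(\Lambda^*)^2+8R\,\eta(z)+8R\int_z^\infty\frac{\eta(y)}ydy=\frac{8b}k+32R\,\eta(z)\le16+32R\,\eta(z).
\]
For $y\ge b/2$, convexity of $\psi$ gives $\psi(\lambda_i(y))\le\lambda_i(y)u_i(y)\le\lambda_i(b/2)\,u_i(y)$. Since $\int_0^\infty u_i\le1$, this range contributes at most
\[
\sum_i\lambda_i(b/2)\le\frac nk\,2\ln2+4R\,\eta(b/2)\le3+4R\,\eta(z),
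\]
where we used~\eqref{eq:d}. Altogether,
\[
D(z)\le19+36R\,\eta(z)=19+36\,C_1K^{-1/3}M.
\]
Choose $K$ so that $36\,C_1K^{-1/3}\le1/2$. Then $M\le31+2\ln z+M/2$. As $M$ is finite, $M\le62+4\ln z=O(\ln R)$.
\end{proof}

\end{document}
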